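# How Close Is the Shave? Limits on Process Compression in Quantum Theory and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** The q-machine conveys a process's causal state at a cost that usually exceeds the excess entropy $\mathbf E$. We ask whether a better quantum code, or a better physical theory, can close the gap. We prove a lower bound on the linear dimension of a message in any generalized probabilistic theory. It allows collective encoding with vanishing error and assumes no shared randomness. By this measure, no theory attains $\mathbf E$ for any cryptic process with finitely many causal states. For nearly memoryless Markov chains on a fixed alphabet, no theory improves on quantum theory at leading order.

We also find the cost of typical processes. For a uniformly random first-order chain on $N\to\infty$ symbols, the best exact quantum model and the q-machine both have entropy $(1-\pi/4)\ln N+O(1)$, while $\mathbf E$ stays bounded. At any fixed higher order, the q-machine's leading-order saving is set by the longest run of heads in a sequence of coin tosses. Under explicit bounds on the disorder, this is optimal to within $O(\ln\ln N)$, even against collective quantum codes. It is not optimal for uniformly random third-order chains.

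## I. Introduction

Alice has seen a process's past, and Bob must produce its future. How large a message does he need? Sending the causal state costs the statistical complexity $C_\mu$. Sending nonorthogonal quantum states, as the *q-machine* does, lowers the cost to $C_q$ [1, 2]. Neither can fall below the excess entropy $\mathbf E$, the mutual information between past and future.

Riechers, Mahoney, Aghamohammadi, and Crutchfield gave $C_q$ in closed form [3]. They ended by asking why quantum models of size $\mathbf E$ do not appear, and whether the gap signals a more economical physical theory or a limit that every theory obeys. An answer must bound competitors that nobody has constructed: other quantum models, collective codes, and messages that are not quantum at all.

Earlier work covers parts of this ground. For the original construction, the equality conditions are known [1, 4]. The q-machine is optimal for certain two-state processes [5, 6]. With more states, phases can improve it [7, 8]. For collective coding, the classical rate is Wyner's common information [9, 10], and the quantum rate is a regularized entanglement of purification [11]. The entanglement of purification is not additive in general [12], although Polloreno and Smith recently proved additivity for the doubly symmetric binary source [13].

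Beyond quantum theory, the dimension needed for *exact* generation is a matrix rank [14, 15]. That rank does not control compression with small errors. Quasiprobabilistic models can match an excess entropy when their size is measured by a collision entropy [16], which might suggest that a better theory exists.

We measure a general message by the linear dimension of its state space and allow no shared randomness. Our main results are these.

1. For every process with finitely many causal states and $C_\mu>\mathbf E$, every theory needs a rate strictly above $\mathbf E$ (Thm. 2).
2. For nearly memoryless chains on a fixed alphabet, the best rate in any theory is asymptotic to $\mathbf E\ln(1/\mathbf E)$, and the q-machine attains it (Thm. 3).
3. For typical first-order chains on a large alphabet, no exact quantum model improves on the q-machine's entropy by more than a constant (Thm. 4).
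4. For typical chains of fixed order on a large alphabet, $C_q(L)$ obeys a longest-run law (Thm. 5). With suitably bounded disorder, collective quantum codes gain nothing at leading order (Thm. 6). Some restriction is necessary (Prop. 2).

The main tool combines the factorization-norm method of communication complexity [17] with Hirschman's interpolation inequality [18]. We apply the latter at the edge of its strip, as is done for quantum entropy inequalities [19].

Section II defines the costs and Sec. III proves the general bound. Sections IV–VI apply it and treat typical processes. The appendices contain the random-matrix estimates.

## II. Four Costs of a Process

Processes are stationary, with a finite alphabet and finitely many causal states $x$ of probabilities $\mu_x>0$. Distinct causal states predict distinct distributions over futures. We have $C_\mu=H[\mu]$, and $\mathbf E$ equals the mutual information between the causal state and the future. A process is *cryptic* if $C_\mu>\mathbf E$. Logarithms are natural and $\langle\cdot\rangle$ denotes expectation.

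### A. One copy

The q-machine with codeword length $L$ has signal states
$$
|\eta_x(L)\rangle=\sum_{y,x'}\sqrt{\Pr(y,x'|x)}\;|y\rangle|x'\rangle ,
$$
where $y$ is the next length-$L$ word and $x'$ is the state it leads to. Its cost $C_q(L)$ is the von Neumann entropy of their $\mu$-mixture, and $C_q=C_q(\infty)$. For a Markov chain of order $R$, $C_q=C_q(R)$ [3].

**Definition 1.** $C_{\min}$ is the infimum of $S(\sum_x\mu_x\rho_x)$ over density operators $\rho_x$ such that, for each $L$, some measurement $\{B_y\}$ gives $\operatorname{tr}\rho_xB_y=\Pr(y|x)$.

The states may be mixed and the dimension may be infinite. Any stationary quantum generator supplies such states, by conditioning its memory on the causal state of its past output.

### B. Many copies

Fix $L$. Let $P(x,y)$ be the joint law of the causal state and the next $L$ symbols, with marginals $\mu$ and $\nu$. Alice holds the states $\mathbf x$ of $n$ independent copies and sends one system. Bob measures it and announces $\mathbf y$ with probability $W_n(\mathbf y|\mathbf x)$. A sequence of such codes is *faithful* if
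$$
\sum_{\mathbf x,\mathbf y}\big|\mu^n(\mathbf x)W_n(\mathbf y|\mathbf x)-P^n(\mathbf x,\mathbf y)\big|\to0 .
$$

A quantum code of dimension $d_n$ has $W_n=\operatorname{tr}\rho_{\mathbf x}B_{\mathbf y}$ on $\mathbb C^{d_n}$. In any generalized probabilistic theory, outcome probabilities are linear in the state. So if the states span a real vector space of dimension $K_n$, then $\operatorname{rank}W_n\le K_n$. This is the only property of the theory that we use.

**Definition 2.** Taking infima over faithful sequences,
$$
C_{\rm reg}=\sup_L\inf\liminf_n\frac{\ln d_n}{n},\qquad
C_{\rm any}=\sup_L\inf\liminf_n\frac{\ln\operatorname{rank}W_n}{n}.
$$
The first infimum is over quantum codes and the second is over all stochastic matrices.

Projecting onto a typical subspace [20] turns an entropy into a rate. Also, a quantum system has $K=d^2$. Hence
$$
C_{\rm reg}\le C_{\min}\le C_q,\qquad C_{\rm any}\le2C_{\rm reg}.\tag{1}
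$$

The message is the only link between past and future. This matters: with free shared randomness, even a classical code attains $\mathbf E$ [10].

## III. A Bound for Every Theory

Both kinds of code have the same Euclidean form.

**Lemma 1.** *Let $\Lambda$ be the dimension of a quantum code $W$, or the rank of any stochastic matrix $W$. There are Euclidean vectors with*
$$
W(y|x)=u_x\cdot v_y,\qquad |u_x|\le1,\qquad\sum_y|v_y|\le\Lambda .
$$

**Proof.** For a quantum code, take $\rho_x$ and $B_y$ with the Hilbert–Schmidt product.

Otherwise we use Lewis's change of basis [21]. Factor $W$ through $\mathbb R^\Lambda$. Maximize $\det A$ subject to $\sum_y|Av_y|\le\Lambda$, and change basis so that the maximizer is $I$. The Lagrange condition reads $\sum_{v_y\ne0}v_yv_y^{\top}/|v_y|=I$. Therefore
$$
|u_x|^2=\sum_{v_y\neq0}\frac{(u_x\cdot v_y)^2}{|v_y|}\le|u_x|\sum_yW(y|x)=|u_x|.\qquad\square
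$$

For a function $\phi(x,y)$, let $\|\phi\|$ be the operator norm of the matrix $\sqrt{\mu_x}\,\phi(x,y)\sqrt{\nu_y}$. This norm is multiplicative under tensor products and is at most $\max|\phi|$.

**Definition 3.** A *probe* is a family $\phi_z(x,y)$, holomorphic near the strip $0\le\operatorname{Re}z\le1$ and bounded on it, such that $|\phi_{it}(x,y)|\le1$ for real $t$, and $\phi_0(x,y)=1$ wherever $P(x,y)>0$.

Write $\phi'_0$ for the derivative at $z=0$. We use the probability density
$$
\omega(t)=\frac{\pi}{2(\cosh\pi t+1)},\qquad\text{for which}\quad
\int\omega(t)\cos(\lambda t)\,dt=\frac{\lambda}{\sinh\lambda}>0.\tag{2}
$$

**Theorem 1.** *Fix $L$ and a probe $\phi$. Let $s_t(x)$ be real, bounded, and measurable, with $\sum_x\mu_xs_t(x)=0$ for each $t$. Then*
$$
\min(C_{\rm reg},C_{\rm any})\ \ge\ \operatorname{Re}\langle\phi_0'\rangle_P-\int\omega(t)\ln\|e^{s_t}\phi_{1+it}\|\,dt .\tag{3}
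$$

**Proof.** Take a faithful sequence and the vectors of Lemma 1. Keep $\mathbf x$ if its empirical distribution is within $n^{-1/3}$ of $\mu$. Keep $\mathbf y$ if $\nu^n(\mathbf y)>0$ and $|v_{\mathbf y}|\le n\Lambda_n\nu^n(\mathbf y)$. By Chebyshev's and Markov's inequalities, the discarded pairs have $P^n$-probability $o(1)$.

Let $\Gamma_n=W_n/\nu^n$ on kept pairs and $\Gamma_n=0$ elsewhere. Define
$$
G_n(z)=\sum_{\mathbf x,\mathbf y}\mu^n(\mathbf x)\nu^n(\mathbf y)\,\Gamma_n(\mathbf x,\mathbf y)\prod_{i=1}^n\phi_z(x_i,y_i).
$$

On the left edge of the strip, $|G_n(it)|\le1$.

For the right edge, note that $\Gamma_n$ is an inner product of vectors of lengths at most $1$ and $n\Lambda_n$. Cauchy–Schwarz gives $|\langle\Gamma_n\Phi\rangle_{\mu^n\times\nu^n}|\le n\Lambda_n\|\Phi\|$ for every $\Phi$. On kept rows, $\sum_is_t(x_i)=O(n^{2/3})$ uniformly in $t$. Hence
$$
|G_n(1+it)|\le n\Lambda_n\,e^{O(n^{2/3})}\,\|e^{s_t}\phi_{1+it}\|^n.\tag{4}
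$$

At $z=1/n$, each factor in the product has modulus at most $1+O(1/n)$, so the product is uniformly bounded. Under $P^n$ it converges in probability to $\exp\langle\phi_0'\rangle_P$. Faithfulness then gives $G_n(1/n)\to\exp\langle\phi_0'\rangle_P$.

Hirschman's inequality [18, 19] applies to a function $G$ that is bounded and holomorphic on the strip. When $|G(it)|\le1$ and $0<\theta<1$, it gives
$$
\ln|G(\theta)|\le\int\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}\,\ln|G(1+it)|\,dt .
$$
The kernel has mass $\theta$. Divided by $\theta$, it tends to $\omega$ as $\theta\to0$, and it is at most $\pi/(2\cosh\pi t)$ for $\theta\le1/2$.

Set $\theta=1/n$ and insert Eq. (4). The logarithm of the norm is bounded above, so Fatou's lemma bounds $\liminf n^{-1}\ln\Lambda_n$ below by the right side of Eq. (3). $\square$

Only the next section needs the row weights. Afterwards we take $s_t=0$.

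## IV. The Excess Entropy Is Out of Reach

Consider a first-order chain with likelihood ratio $r(x,y)=\Pr(y|x)/\nu_y$. The probe $\phi_z=r^z$, with $0^z=0$, gives
$$
\min(C_{\rm reg},C_{\rm any})\ge\mathbf E-\int\omega(t)\ln\|r^{1+it}\|\,dt .
$$
Since $r$ is the kernel of a conditional expectation, $\|r\|=1$. Attaching phases can only lower this norm, and any resulting cancellation raises the bound above $\mathbf E$. When the phases do not cancel, forbidden futures can be used instead.

**Theorem 2.** *If a process has finitely many causal states and $C_\mu>\mathbf E$, then $C_{\rm any}>\mathbf E$ and $C_{\rm reg}>\mathbf E$.*

**Proof.** For now let $y$ be the infinite future, $\nu$ its law, and $r(x,\cdot)=d\Pr(\cdot|x)/d\nu$. Then $0\le r\le1/\min_x\mu_x$ and $\mathbf E=\langle r\ln r\rangle_{\mu\times\nu}$.

Join two states if their future distributions are not mutually singular. The connected components split the operator $r$ into diagonal blocks, each of norm one. Since $C_\mu>\mathbf E$, the future does not determine the state, so some component $\mathcal X_1$ has at least two states.

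Let $m$ be the probability of $\mathcal X_1$, and let $\mathcal Y_1$ be the union of the supports of its rows. By the Perron–Frobenius theorem applied to $rr^*$, the top singular value of this block is simple. Its singular vectors are constant.

Let $Z$ be the subset of $\mathcal X_1\times\mathcal Y_1$ where $r=0$. Let $b_a(t)$ be the larger of $1/2$ and the norm of $r^{1+it}-a\mathbf 1_Z$ on this block. We claim that
$$
\int\omega(t)\ln b_a(t)\,dt<0\quad\text{for some }0\le a\le\tfrac12\min_x\mu_x.\tag{5}
$$

The function $b_0$ is continuous and at most one. So $a=0$ works unless $b_0\equiv1$.

Suppose $b_0\equiv1$. Equality in the triangle inequality, together with the simplicity of the top singular value, gives $r^{it}=f_t(x)g_t(y)$ almost everywhere on the block's support, with $|f_t|=|g_t|=1$. Apply this for all rational $t$. For joined states, the ratio $r(x,y)/r(x',y)$ is then constant on their common support, and these constants multiply to one around every cycle. Hence $r=f(x)g(y)$ on the support, for positive functions $f$ and $g$.

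The set $Z$ must have positive measure. Otherwise all states in $\mathcal X_1$ would predict the same future. Remove the phases $(fg)^{it}$ from the rows and columns, and perturb the simple top singular value. Uniformly in $t$,
$$
b_a(t)=1-\frac am\int_Z\cos\big(t\ln(fg)\big)\,d(\mu\times\nu)+O(a^2).
$$
By Eq. (2), a small $a>0$ satisfies Eq. (5).

Fix such an $a$, or $a=0$ in the first case. Put $s_t=-(\mathbf 1_{\mathcal X_1}-m)\ln b_a(t)$. Checking each block gives
$$
\|e^{s_t}(r^{1+it}-a\mathbf 1_Z)\|\le b_a(t)^m .
$$

It remains to return to finite words. Let $r_L$ and $a_L$ be the conditional expectations of $r$ and $a\mathbf 1_Z$ under $\mu\times\nu$, given $x$ and the first $L$ symbols. Then
$$
\phi_z=\frac{r_L^z-a_L}{1-a_Lr_L^z}
$$
is a probe for length $L$. On the support of $P$, its derivative is $\phi_0'=\frac{1+a_L}{1-a_L}\ln r_L$.

By bounded martingale convergence, $\langle\phi_0'\rangle_P\to\mathbf E$ as $L\to\infty$. Likewise $\phi_{1+it}\to r^{1+it}-a\mathbf 1_Z$ in Hilbert–Schmidt norm, with bounds uniform in $t$ and $L$. Theorem 1 and Fatou's lemma give
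$$
\min(C_{\rm reg},C_{\rm any})\ge\mathbf E-m\int\omega(t)\ln b_a(t)\,dt>\mathbf E.\qquad\square
$$

## V. Costs for Weak Memory

How large is the gap? Near a memoryless process we can find it exactly to leading order.

Fix a positive distribution $\mu$ on a finite alphabet with at least two symbols. Fix a real matrix $h$ with distinct rows, whose rows and columns have $\mu$-mean zero. Consider the chain
$$
\Pr(y|x)=\mu_y(1+\epsilon h_{xy}).
$$

**Theorem 3.** *For this chain, as $\epsilon\downarrow0$, each of $C_q$, $C_{\min}$, and $C_{\rm reg}$ equals $\frac12\mathbf E\ln(1/\mathbf E)+O(\mathbf E)$. Moreover,*
$$
C_{\rm any}=(1+o(1))\,\mathbf E\ln(1/\mathbf E)=(2+o(1))\,C_q .
$$

The factor two is the conversion $K=d^2$. So the compressed q-machine has the smallest state space that any theory allows, to leading order in the rate.

**Proof.** Take $L=1$. Expanding gives $\mathbf E=\frac12\epsilon^2\langle h^2\rangle_{\mu\times\mu}+O(\epsilon^3)$.

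The q-machine's eigenvalues are the squared singular values of the kernel $\sqrt{1+\epsilon h}$. Up to $O(\epsilon^2)$, these singular values are $1$ and those of $\epsilon h/2$. It follows that $C_q=\mathbf E\ln(1/\epsilon)+O(\epsilon^2)$. Equation (1) supplies all the upper bounds.

For the lower bounds, fix $A\ge\max|h|$ and take
$$
\phi_z=\frac{1+b/\zeta}{1+b\zeta},\qquad b=\frac{\epsilon h}{2},\qquad\zeta=(A\epsilon)^z .
$$
For small $\epsilon$ this is a probe, and
$$
\langle\phi_0'\rangle_P=\Big\langle(1+2b)\frac{2b}{1+b}\Big\rangle_{\mu\times\mu}\ln\frac1{A\epsilon}
=\mathbf E\ln\frac1\epsilon+O(\epsilon^2).
$$
On the right edge, $\phi=1+b/\zeta+O(\epsilon^2)$ entrywise. The kernels $1$ and $b/\zeta$ act on orthogonal subspaces, and each has norm at most one. So $\|\phi\|\le1+O(\epsilon^2)$, and Thm. 1 settles the three quantum costs.

For $C_{\rm any}$ we sharpen Eq. (4). Fix $1<p<2$. By hypercontractivity on a finite probability space [22, Ch. 10], there is a $\vartheta\in(0,1)$ such that all tensor powers of
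$$
Uf=\vartheta f+(1-\vartheta)\langle f\rangle_\mu
$$
are contractions from $L^p$ to $L^2$.

Let $K_n=\operatorname{rank}W_n$. We have $0\le\Gamma_n\le nK_n$ and $\langle\Gamma_n\rangle\le1$. Thus $U^{\otimes2n}\Gamma_n$ has $L^2$ norm at most $(nK_n)^{1-1/p}$. Its rank is at most $K_n$, so its trace norm is at most $nK_n^{3/2-1/p}$. Since $U$ is self-adjoint,
$$
|G_n(1+it)|\le nK_n^{3/2-1/p}\,\big\|(U^{-1}\otimes U^{-1})\phi_{1+it}\big\|^n .
$$
The kernel on the right is $1+\vartheta^{-2}b/\zeta+O_p(\epsilon^2)$. With $A=\vartheta^{-2}\max|h|$, its norm is at most $1+O_p(\epsilon^2)$. The rest of the proof of Thm. 1 now gives
$$
\Big(\frac32-\frac1p\Big)C_{\rm any}\ge\mathbf E\ln\frac1\epsilon-O_p(\epsilon^2).
$$
Divide by $\mathbf E\ln(1/\epsilon)$, let $\epsilon\to0$, and then let $p\to1$. $\square$

## VI. Costs for Typical Processes

We now draw a Markov chain of order $R$ on $N$ symbols. Give each word of length $R+1$ an independent copy of a random weight $w\ge0$. Normalize over the last symbol to obtain the transition probabilities.

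Assume that $w$ is nonconstant, has mean one, and satisfies $\langle e^{\lambda w}\rangle<\infty$ for some $\lambda>0$. Set
$$
\beta=\langle\sqrt w\rangle^2\in(0,1).
$$
Exponential weights give the uniform distribution over transition tables, with $\beta=\pi/4$.

The order and the weight law are fixed, and constants may depend on them. *Typically* means with probability tending to one as $N\to\infty$.

Let $1\le L\le R$. For words $x=x_1\cdots x_R$ and $y=y_1\cdots y_L$, let $w_i$ be the weight of the window $x_i\cdots x_Ry_1\cdots y_i$.

Given a function $\Psi$ of $L$ weights, define a matrix $M_\Psi$ with rows $x$ and columns $(x'_{L+1}\cdots x'_R,y)$. Its entry is $N^{-(R+L)/2}\Psi(w_1,\dots,w_L)$ when $x'$ agrees with $x$, and zero otherwise. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the unweighted Frobenius and operator norms. The expectation $\langle\Psi\rangle$ treats the weights as independent.

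**Lemma 2.** *Typically, the following hold.*

*(a) Every normalizing sum is $N(1+O(N^{-1/3}))$. The causal states are the length-$R$ words of positive probability.*

*(b) The stationary law is unique. It satisfies $\sum_xN^R(\mu_x-N^{-R})^2=O(N^{-2/3})$ and $\max_x\mu_x=O(N^{-R}\ln^RN)$.*

*(c) For each fixed $\Psi$ of polynomial growth, its uniform average over $(x,y)$ is $\langle\Psi\rangle+O(N^{-1/3})$.*

*(d) The matrix with rows $\sqrt{\mu_x}\langle\eta_x(L)|$ is within $O(N^{-1/3})$ of $M_{\sqrt{w_1\cdots w_L}}$ in Frobenius norm.*

**Proof.** See App. A.

It follows that $C_\mu=R\ln N-o(1)$ and that the entropy rate is $h_\mu=\ln N-\langle w\ln w\rangle+o(1)$. So $\mathbf E=C_\mu-Rh_\mu$ tends to the constant $R\langle w\ln w\rangle$.

We will read entropies from spectral tails. Let $\lambda_1\ge\lambda_2\ge\cdots$ be a probability vector, and let $m_k=\sum_{j\le k}\lambda_j$. Since $\lambda_j\le1/j$,
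$$
H[\lambda]\ \ge\ \sum_j\lambda_j\ln j=\int_1^\infty(1-m_k)\,\frac{dk}{k}.\tag{6}
$$
With $D$ entries, comparison to the distribution proportional to $1/j$ shows that the two sides differ by at most $\ln(1+\ln D)$.

### A. First order: no exact quantum model does much better

The key fact is that a small quantum system cannot correlate with the fluctuations of a random table, even if it is designed for that table.

**Lemma 3.** *Let $R=1$. Typically, the following holds for all $1\le k\le N$ at once. Every probability distribution $Q(x,y)=\operatorname{tr}A_xB_y$, with positive semidefinite $k\times k$ matrices $A_x,B_y$, satisfies*
$$
\frac1N\sum_{x,y}\sqrt{w_{xy}\,Q(x,y)}\le\sqrt\beta+O\big((k/N)^{1/5}\big).
$$

**Proof.** See App. B.

**Theorem 4.** *For a typical first-order chain, both $C_{\min}$ and $C_q$ equal $(1-\beta)\ln N+O(1)$. For a uniformly random transition matrix, this is*
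$$
(1-\pi/4)\ln N+O(1).
$$

**Proof.** Test the matrix of Lemma 2(d) against uniform vectors. The q-machine's largest eigenvalue is then seen to be at least $\beta-O(N^{-1/3})$. Hence $C_q\le(1-\beta)\ln N+\ln2+o(1)$.

Now take any model $\{\rho_x\}$ and its measurement $\{B_y\}$ for the next symbol. Let $\Pi$ project onto the top $k$ eigenvectors of $\sum_x\mu_x\rho_x$, of total weight $m_k$. Then
$$
Q(x,y)=\mu_x\operatorname{tr}(\Pi\rho_x\Pi B_y)/m_k
$$
has the form required by Lemma 3. By Cauchy–Schwarz,
$$
m_k=\sum_{x,y}\mu_x\operatorname{tr}(\Pi\rho_xB_y)\le\sum_{x,y}\sqrt{P(x,y)\,m_kQ(x,y)} .
$$
Lemmas 2(d) and 3 give $m_k\le\beta+O((k/N)^{1/5})$. Integrating over $1\le k\le N$ in Eq. (6) bounds the model's entropy below by $(1-\beta)\ln N-O(1)$. $\square$

Thus quantum encoding removes a fraction $\pi/4$ of the statistical complexity of a uniformly random chain. Phases, mixed states, and extra dimensions remove only a further constant.

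### B. Higher order: the longest run

For $S\subseteq\{1,\dots,L\}$, let $\ell(S)$ be the length of the longest interval in $\{1,\dots,L\}\setminus S$. Define $c(S)=R-\ell(S)$.

**Lemma 4.** *Let $\Psi=\prod_{i\in S}f_i(w_i)$, where the $f_i$ are fixed, centered, and of polynomial growth. Then $\operatorname{rank}M_\Psi\le N^{c(S)}$. Typically,*
$$
\|M_\Psi\|_{\rm op}\le N^{-c(S)/2}(\ln N)^{O(1)} .
$$

**Proof.** See App. A.

Let $\ell_L$ be the longest run of heads in $L$ tosses of a coin with heads probability $\beta$.

**Theorem 5.** *For a typical chain of order $R$ and $1\le L\le R$,*
$$
C_q(L)=\big(R-\langle\ell_L\rangle\big)\ln N+O(\ln\ln N).
$$

**Proof.** We prove slightly more. Let $\Psi$ be a finite sum of products of real one-variable functions of polynomial growth, with $\langle\Psi^2\rangle=1$. Split each factor into its mean and its centered part. This gives an orthogonal decomposition $\Psi=\sum_S\Psi_S$, where $\Psi_S$ is a finite sum of terms as in Lemma 4.

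Let $M$ have unit Frobenius norm and lie within $O(N^{-1/3})$ of $M_\Psi$. We claim that its squared singular values have entropy
$$
\ln N\sum_Sc(S)\langle\Psi_S^2\rangle+O(\ln\ln N).\tag{7}
$$

For an integer $0\le j<R$, split $M_\Psi=M_{\le j}+M_{>j}$ according to the value of $c(S)$. Put $\tau_j=\sum_{c(S)>j}\langle\Psi_S^2\rangle$. By Lemma 2(c), the two parts have squared Frobenius norms $1-\tau_j$ and $\tau_j$, up to $O(N^{-1/3})$.

The rank of $M_{\le j}$ is at most $CN^j$ for a constant $C$. So $1-m_k\le\tau_j+O(N^{-1/3})$ when $k\ge CN^j$. In the other direction,
$$
\sqrt{m_k}\le\|M_{\le j}\|_F+\sqrt k\,\|M_{>j}\|_{\rm op}+O(N^{-1/3}).
$$
By Lemma 4, for a large enough constant $C'$,
$$
1-m_k=\tau_j+O(1/\ln N)\qquad\text{when}\quad CN^j\le k\le N^{j+1}/\ln^{C'}N .
$$
The remaining values of $k\le N^R$ contribute $O(\ln\ln N)$ to Eq. (6). Summing over $j$ proves Eq. (7).

For the q-machine, Lemma 2(d) lets us take
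$$
\Psi=\sqrt{w_1\cdots w_L}=\beta^{L/2}\sum_S\xi_S,\qquad
\xi_S=\prod_{i\in S}\xi_i,\qquad\xi_i=\sqrt{w_i/\beta}-1 .
$$
Then $\langle\Psi_S^2\rangle=\beta^{L-|S|}(1-\beta)^{|S|}$, which is the probability that $S$ is the set of tails. $\square$

Since $\langle\ell_L\rangle=\log_{1/\beta}L+O(1)$ [23], the number of symbols saved grows logarithmically with codeword length, until $L=R$.

### C. Optimality against collective codes

Set $L=R$ and mark each term of the amplitude by its cost:
$$
\psi(\zeta)=\sum_S\zeta^{c(S)}\xi_S .
$$
When this polynomial has no zeros in the open unit disk, the q-machine supplies its own probe. We divide the reflected polynomial by the original, a device familiar from the Erdős–Lax inequality [24].

**Theorem 6.** *Suppose that, almost surely, either*

*(i) $R\le2$ and $w\le4\beta$, or*

*(ii) $|\sqrt{w/\beta}-1|\le2^{1/R}-1$.*

*Then, typically, each of $C_{\rm reg}$, $C_{\min}$, and $C_q$ equals*
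$$
\big(R-\langle\ell_R\rangle\big)\ln N+O(\ln\ln N).
$$
*Moreover, $C_q-O(\ln\ln N)\le C_{\rm any}\le2C_q$.*

Case (i) includes weights uniform on $[0,2]$. It also includes chains in which each transition is allowed independently with a fixed probability in $[1/2,1)$, and the allowed transitions from a state are equally likely.

**Proof.** In case (i), $c(S)=|S|$, so $\psi=\prod_i(1+\zeta\xi_i)$ with $|\xi_i|\le1$. In case (ii), $|\psi(\zeta)-1|\le|\zeta|$ on the unit disk. In both cases $\psi$ has no zeros in the open disk.

The coefficients of $\psi$ are real. So the rational function $\zeta^R\psi(1/\zeta)/\psi(\zeta)$ has modulus one on the unit circle and no poles on the closed disk. Also, $\psi(1)=\prod_i\sqrt{w_i/\beta}$ is nonzero wherever $P>0$. Thus
$$
\phi_z=\frac{\psi(1/\zeta)}{\psi(\zeta)},\qquad\zeta=N^{-z/2},
$$
is a probe.

On the support of $P$, its derivative is $\phi_0'=\ln N\,\psi'(1)/\psi(1)$. By Lemma 2(a),
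$$
P(x,y)=\mu_xN^{-R}\beta^R\psi(1)^2\big(1+O(N^{-1/3})\big).
$$
Parts (b) and (c), with Cauchy–Schwarz, give
$$
\langle\phi_0'\rangle_P=\beta^R\langle\psi(1)\psi'(1)\rangle\ln N+o(1)
=\big(R-\langle\ell_R\rangle\big)\ln N+o(1).
$$

It remains to bound $\|\phi\|$ when $|\zeta|=N^{-1/2}$. Expand $\phi=\sum_{j\ge-R}\zeta^jF_j$. Cauchy's estimate gives $|F_j|\le1$, so the terms with $j\ge0$ have total norm $O(1)$.

For $j\ge1$, the coefficient $F_{-j}$ is a fixed linear combination of monomials
$$
\xi_T\,\xi_{U_1}\cdots\xi_{U_m}\qquad\text{with}\qquad c(T)-\sum_lc(U_l)=j .
$$
Split each power of each $\xi_i$ into its mean and its centered part. Every resulting term has the form in Lemma 4, with $S\supseteq T\setminus\bigcup_lU_l$, because each $\xi_i$ has mean zero.

Now $c(S)$ is the least total length of a prefix and a suffix of $\{1,\dots,R\}$ that together cover $S$. It is therefore monotone and subadditive. Since $T\subseteq S\cup\bigcup_lU_l$, we get $c(S)\ge j$.

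Lemmas 4 and 2(b) now give $\|F_{-j}\|\le N^{-j/2}(\ln N)^{O(1)}$. Hence $\|\phi_{1+it}\|\le(\ln N)^{O(1)}$ for all $t$. Theorem 1 yields the lower bounds. Theorem 5 and Eq. (1) yield the upper bounds. $\square$

Exponential weights are unbounded, but a truncated probe loses little. Compare the next constant with $1-\pi/4=0.2146\ldots$.

**Proposition 1.** *For a uniformly random first-order chain, typically $\min(C_{\rm reg},C_{\rm any})\ge0.21\ln N$.*

**Proof.** Let $u=1.7487\ldots$ be the positive solution of $\int_0^ue^{-s^2}ds=u/2$. Then $\xi=\min(2,2\sqrt w/u)-1$ has mean zero and $|\xi|\le1$. Use the preceding probe with $\psi=1+\zeta\xi$. The norm bound is unchanged, and Lemma 2 gives
$$
\frac{\langle\phi_0'\rangle_P}{\ln N}\to\Big\langle\frac{w\xi}{1+\xi}\Big\rangle=1-\frac{u^2}4-\frac{e^{-u^2}}2=0.2120\ldots\qquad\square
$$

### D. Where optimality ends

**Proposition 2.** *There is a $\delta>0$ such that a uniformly random third-order chain typically has $C_{\min}\le C_q-\delta\ln N$.*

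**Proof.** Take $L=R=3$, and let $e_i$ denote averaging over $w_i$. The operator
$$
F=e_1+e_2+e_3-e_1e_3+e_1e_2e_3
$$
multiplies $\Psi_S$ by $\ell(S)$. So $F$ is positive semidefinite, and the coefficient of $\ln N$ in Eq. (7) is $3-\langle\Psi F\Psi\rangle$.

Put $q_i=\sqrt{w_i/\beta}$ and $\Psi=\beta^{3/2}q_1q_2q_3$. Then
$$
F\Psi=\beta^{3/2}(q_1q_2+q_1q_3+q_2q_3-q_2+1).
$$
This is negative on the event $A=\{q_1,q_3\le1/20,\ q_2\ge5/4\}$, which has positive probability. For $\tilde\Psi=(1-2\cdot\mathbf 1_A)\Psi$, positivity of $F$ gives
$$
\langle\tilde\Psi F\tilde\Psi\rangle\ge\langle\Psi F\Psi\rangle-4\langle\mathbf 1_A\Psi\,F\Psi\rangle>\langle\Psi F\Psi\rangle .
$$

Flip the signs of the signal-state amplitudes on $A$. Bob's measurement statistics are unchanged. After three symbols he knows the causal state and can continue classically. The new states are therefore admissible in Def. 1, and Eq. (7) applied to $\tilde\Psi$ proves the claim. $\square$

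## VII. Conclusion

Reference [3] asked whether the gap above the excess entropy points to a better theory or to a general limit. When size means linear dimension and no randomness is shared, the gap is a general limit for every cryptic process with finitely many causal states. The proof uses only that probabilities depend linearly on the state of the message.

The q-machine is also close to the best possible in two regimes. For nearly memoryless chains on a fixed alphabet, no theory improves on it at leading order. For typical first-order chains on a large alphabet, no exact quantum model improves on it by more than a constant, although its cost exceeds $\mathbf E$ by an amount that grows like $\ln N$.

Several questions remain. Theorem 6 determines $C_{\rm any}$ only within a factor of two. For uniformly random first-order chains, our bounds leave room for a collective saving of about one percent. At third order we have not found the optimum, nor shown that the sign changes of Prop. 2 can be made by a recurrent machine.

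## Appendix A: Random Transition Tables

**Proof of Lemma 2.** (a) Bernstein's inequality and a union bound control the normalizing sums.

If two rows of weights are proportional, then $\lfloor N/2\rfloor$ independent $2\times2$ minors vanish. Each vanishes with a fixed probability below one, since $w$ is nonconstant. So, typically, distinct length-$R$ words predict distinct next-symbol distributions.

(b) Let $T$ be the transition matrix on length-$R$ words, and let $J$ be the same matrix for constant weights. After permuting rows and columns, both are direct sums of $N\times N$ blocks. The matrix Bernstein inequality [25] and part (a) give $\|T-J\|_{\rm op}=O(N^{-1/3})$.

Since $\|J\|_{\rm op}=1$, also $\|T^R-J^R\|_{\rm op}=O(N^{-1/3})$. The matrix $J^R$ sends every distribution to the uniform one, $\bar\mu$. A stationary law therefore satisfies
$$
\mu-\bar\mu=\mu(T^R-J^R).
$$
This gives uniqueness and $\|\mu-\bar\mu\|_2=O(N^{-1/3})\|\bar\mu\|_2$.

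Typically all weights are $O(\ln N)$. Each entry of $T^R$ is a single product of $R$ transition probabilities, so $\mu=\mu T^R$ gives the pointwise bound.

(c) Among uniformly chosen strings, or pairs of strings, only an $O(1/N)$ fraction contain a repeated window. All moments of $w$ are finite. So the average has mean $\langle\Psi\rangle+O(1/N)$ and variance $O(1/N)$. Apply Chebyshev's inequality.

(d) Replacing $\mu$ by $\bar\mu$ changes the matrix by $\|\sqrt\mu-\sqrt{\bar\mu}\|_2=O(N^{-1/3})$. Replacing the normalizing sums by $N$ multiplies each entry by $1+O(N^{-1/3})$. $\square$

**Proof of Lemma 4.** Let $\{a+1,\dots,a+\ell\}$ be a longest interval avoiding $S$. Fix the $R-\ell$ symbols $y_1\cdots y_a$ and $x_{a+\ell+1}\cdots x_R$. Factors before the interval then depend only on the row. Factors after it depend only on the column. This writes $M_\Psi$ as a sum of $N^{c(S)}$ matrices of rank at most one.

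For the norm, the case $S=\emptyset$ is immediate. Otherwise, first remove the entries in which two windows coincide. They form an $O(N^{-R-1})$ fraction of all strings. Their expected squared Frobenius norm is thus $O(N^{-R-1})$, which is negligible.

The remainder has the form $\sum_e\prod_{i\in S}f_i(w_{e_i})A_e$, where $e$ ranges over tuples of distinct words and the matrices $A_e$ are deterministic. We use two standard inequalities.

*Decoupling* [26, Thm. 3.1.1] bounds the expected norm of this sum by a constant times that of the same sum with an independent weight table for each $i$. Since the $f_i$ are centered, symmetrization then inserts independent signs $\varepsilon^{(i)}_{e_i}$, at the cost of another constant.

The *iterated noncommutative Khintchine inequality* [27] states that, for deterministic matrices $B_e$,
$$
\Big\langle\Big\|\sum_e\prod_{i\in S}\varepsilon^{(i)}_{e_i}B_e\Big\|_{\rm op}\Big\rangle
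\le C_{|S|}(\ln D)^{|S|/2}\max_{S=S_1\sqcup S_2}\|B_{S_1|S_2}\|_{\rm op}.
$$
Here $D\ge2$ bounds the matrix dimensions and index ranges. The matrix $B_{S_1|S_2}$ is formed by appending the indices in $S_1$ to the row index and those in $S_2$ to the column index.

Apply this conditionally on the weights. The maxima of the $|f_i(w)|$ over the tables contribute $(\ln N)^{O(1)}$ in expectation.

Put $a=\max(S_1\cup\{0\})$ and $b=\min(S_2\cup\{L+1\})$. An enlarged row specifies $x$ and $y_1\cdots y_a$. An enlarged column specifies $x_b\cdots x_R$ and $y$. They share $k=R+1+a-b$ symbols.

Apart from the maxima, the enlarged matrix is dominated entrywise by $N^{-(R+L)/2}$ times a direct sum of all-ones blocks, each with $N^{R+L-k}$ entries. Its norm is therefore at most $N^{-k/2}$.

If $a<b$, the integers strictly between them avoid $S$, so $k\ge c(S)$. If $a>b$, then $k>R$. Markov's inequality, with one more factor of $\ln N$, completes the proof. $\square$

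## Appendix B: Small Quantum Systems and Random Tables

**Proof of Lemma 3.** Let $\Xi_{xy}=\sqrt{w_{xy}}-\sqrt\beta$. These entries are independent, centered, and sub-Gaussian. Typically $\|\Xi\|_F\le N$. Since $\sum\sqrt Q\le N$, it suffices to show that
$$
\sum_{x,y}\Xi_{xy}\sqrt{Q(x,y)}\le CN(k/N)^{1/5}.\tag{8}
$$

Mixed states have too many parameters to count directly, so we first reduce their number by Maurey's sampling method. Set $s=\lceil(N/k)^{2/5}\rceil$. For $1\le i\le s$, draw independent circular complex Gaussian vectors $g_{x,i}$ and $h_{y,i}$ with covariances $A_x$ and $B_y$. Define
$$
Z_i(x,y)=\frac{g_{x,i}^\dagger h_{y,i}}{\sqrt s},\qquad
|Z|(x,y)=\Big(\sum_i|Z_i(x,y)|^2\Big)^{1/2}.
$$
The Gaussian moments satisfy $\langle|g^\dagger h|^2\rangle=Q$ and $\langle|g^\dagger h|^4\rangle\le4Q^2$. So each entry of $|Z|^2$ has mean $Q$ and variance at most $3Q^2/s$.

Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ on the support of $Q$, some realization satisfies
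$$
\big\||Z|-\sqrt Q\big\|_F\le\sqrt{3/s}.
$$

Each $Z_i$ has rank at most $k$. Write $Z_i=U_iV_i$, where $U_i$ is $N\times k$ with $\|U_i\|_{\rm op}\le1$, and $\sum_i\|V_i\|_F^2\le9$. The tuples $(U_i)$ and $(V_i)$ lie in balls of normed spaces of real dimension $2sNk$. Cover each ball at relative radius $s^{-1/2}$ by at most $(3\sqrt s)^{2sNk}$ of its points.

The map $Z\mapsto|Z|$ is 1-Lipschitz in Frobenius norm. We thus obtain a set $\mathcal N_k$ of matrices, independent of the weights, with three properties:

- It has at most $(3\sqrt s)^{4sNk}$ elements.
- Each element has Frobenius norm at most $3$.
- Every $\sqrt Q$ is within $O(s^{-1/2})$ of an element.

A sub-Gaussian union bound shows that, except with probability $e^{-Nk}$, every element of $\mathcal N_k$ has inner product $O(\sqrt{sNk\ln(3s)})$ with $\Xi$. The left side of Eq. (8) is then at most
$$
O\big(Ns^{-1/2}+\sqrt{sNk\ln(3s)}\big)=O\big(N(k/N)^{1/5}\big).
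$$
The failure probabilities, summed over $k$, tend to zero. $\square$
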